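\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\Os}{O_*}
\newcommand{\Od}{O_\dagger}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title{Noise Annealing Trains a Two-Layer ReLU Network\\ of Minimal Width from Any Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
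\maketitle

\begin{abstract}
Noise is widely believed to keep neural network training away from bad local minima. We prove that it does so in the standard example of a bad landscape: a fully connected two-layer ReLU network with $k$ unit-norm neurons that learns a teacher of the same width, with orthonormal weights, from Gaussian inputs. This loss has exponentially many spurious local minima. We show that stochastic gradient descent with weight noise and slowly annealed dropout recovers the teacher in polynomial time from every initialization. No extra neuron, spectral initialization or restart is used. At one stage of the annealing, the noise reduces the loss to the sum of cubes of the entries of an orthogonal matrix with unit row sums. We prove that the only second-order stationary points of this function are the permutation matrices. The result also covers random teachers in polynomially large dimension.
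\end{abstract}

\section{Introduction}

Training losses of neural networks are non-convex, and in practice they are minimized by noisy first-order methods. A common explanation for the success of these methods is that noise smooths the loss and erases its bad local minima. General results of this kind assume that the smoothed loss is benign \cite{hazan,kleinberg}. The difficulty is to verify such an assumption for an actual network.

Zhou, Liu, Li, Lin, Zhou and Zhao \cite{zhou} did this for a convolutional network with a single filter. They proved that gradient descent with annealed weight perturbations avoids the spurious minimum found by Du et al.\ \cite{du}. In that model, however, noiseless descent from a random point already succeeds with constant probability, so a few restarts also solve the problem. With one filter, there is also no need for different neurons to learn different features.

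The situation changes for a fully connected network
\[
f(x,W)=\sum_{i=1}^k\sigma(w_i^\top x),\qquad \sigma(z)=\max(z,0).
\]
Safran and Shamir \cite{safran} showed that spurious minima exist even for Gaussian inputs and an orthonormal teacher of the same width. In their experiments, the chance of ending in one grows with $k$, and they took this as evidence that over-parameterization is needed for a positive result. Whole families of such minima have since been described \cite{arjevani,huang}. At the teacher's width, global guarantees for gradient descent on this loss are known for two neurons \cite{wu,li26}. For general $k$, existing guarantees use a special initialization, a redesigned objective or a wider student. This leaves the following question.
\begin{center}
\textbf{\emph{Can noise do the work of over-parameterization?}}
\end{center}

We show that it can in this model. As in \cite{zhou}, neurons have unit norm, and both layers are perturbed when the gradient is computed. Hidden weights receive Gaussian noise, and output weights receive dropout. The dropout is annealed slowly, and then the weight noise is switched off. For every $k\ge3$, every $d\ge k$ and every initial point, this algorithm recovers the teacher to accuracy $\varepsilon$ with probability $1-\delta$ in
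\[
\mathrm{poly}(k,d,1/\delta)\log(1/\varepsilon)
\]
single-sample steps. To our knowledge, this is the first polynomial-time guarantee for a first-order method on this loss at minimal width, for general $k$, from an arbitrary initialization.

Each noise has its own role. Weight noise splits the loss into four terms of very different sizes. In decreasing order, they fix the sum of the neurons, pull the neurons into the teacher's span, spread them into a regular simplex, and orient this simplex. The last term is quartic and cannot tell a teacher neuron from its negative, so spurious minima remain. Heavy dropout shrinks the simplex around the mean teacher direction. There the quartic acts as a cubic, which does detect signs, and the spurious minima disappear. As dropout decreases, the remaining minimizer moves continuously to the teacher.

Section \ref{sec:model} gives the model and the algorithm, and Section \ref{sec:conv} the convergence analysis. Section \ref{sec:ext} treats random teachers. Section \ref{sec:disc} discusses limitations and earlier work. The technical proofs are in the appendices.

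\medskip\noindent\textbf{Notations}: $\nm\cdot$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We write $\one\in\R^k$ for the all-ones vector, $J=\one\one^\top$, $\circ$ for the entrywise product, and $P_i=I-w_iw_i^\top$. With $\rho$ the weight noise level, we put $\nu=1/\rho$. The symbols $\Os(\cdot)$ and $\lesssim$ hide a factor $k^{O(1)}$, and $\Od(\cdot)$ hides a factor $(d\rho)^{O(1)}$. The hidden exponents are absolute constants.

\section{Model and Algorithm}\label{sec:model}

\subsection{Neural Network Model}

Let $d\ge k\ge3$, and let $\cM$ be the set of $k\times d$ matrices with unit rows $w_1,\dots,w_k$. The input is $x\sim N(0,I_d)$. The label is $y=f(x,V^*)$ for an unknown \textbf{teacher} $V^*\in\cM$ with rows $v_j^*$. The \textbf{student} solves
\begin{equation}\label{eq:loss}
\min_{W\in\cM}\ \cL(W)=\tfrac12\E\big(f(x,W)-f(x,V^*)\big)^2 .
\end{equation}
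This is the problem of \cite{safran} with unit-norm neurons. The constraint does not remove its spurious minima. The next proposition gives a short proof of this, using the anti-aligned configurations studied in \cite{arjevani,huang}.

\begin{proposition}\label{prop:bad}
Let $V^*$ have orthonormal rows and let $k\ge400$. For each $s\in\{\pm1\}^k$ with between $1$ and $k/400$ negative entries, $\cL$ is positive on the closure of
\[
\Omega_s=\{W\in\cM:\ s_iw_i^\top v_i^*>1/\sqrt2\ \text{ for all }i\}.
\]
The set $\Omega_s$ contains a local minimizer of $\cL$, and a nonempty open set from which gradient flow never leaves $\Omega_s$. Hence there are $e^{\Omega(k)}$ spurious local minima, even up to relabeling of the neurons.
\end{proposition}

\subsection{Optimization Algorithm}

A step with keep probability $\gamma$, noise level $\rho$ and step size $\eta$ draws a fresh sample $(x,y)$, masks $b_i\sim\mathrm{Bernoulli}(\gamma)$ and perturbations $\xi_i\sim N(0,I_d/d)$, all independently. It sets $\tilde w_i=b_i(w_i+\rho\xi_i)$ and updates all neurons by
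\begin{equation}\label{eq:step}
G_i=\big(f(x,\tilde W)-y\big)\,1\{\tilde w_i^\top x>0\}\,P_ix,\qquad
w_i\leftarrow\frac{w_i-\eta G_i}{\nm{w_i-\eta G_i}} .
\end{equation}
This is dropout in its original form, with no rescaling during training \cite{dropout}.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1:} \emph{Perturbed SGD with Noise Annealing}\\[2pt]
\textbf{input:} noise level $\rho$, keep probabilities $\gamma_1\le\dots\le\gamma_S=1$, step size $\eta$, lengths $T,T'$\\
\textbf{initialize:} any $W\in\cM$\\
\textbf{for} $s=1,\dots,S$: take $T$ steps \eqref{eq:step} with parameters $(\gamma_s,\rho)$\\
\textbf{finally:} take $T'$ steps \eqref{eq:step} with parameters $(1,0)$\\
\textbf{output:} $W$}}
\end{center}

\begin{remark}[Smoothing]
The mean of $G$ is the manifold gradient $\grad F_\gamma(W)$ of the smoothed loss
\[
F_\gamma(W)=\E_{b,\xi}\,\cL(\tilde W).
\]
Thus epoch $s$ is SGD on $F_{\gamma_s}$, and the final epoch is plain SGD on $\cL$.
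\end{remark}

\section{Convergence Analysis}\label{sec:conv}

\begin{theorem}[Global convergence]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,\frac12)$ and $\rho\ge k^C$, and let the teacher satisfy $\nm{V^*V^{*\top}-I}\le\rho^{-4}$. Take any schedule with $\gamma_1\le1/\sqrt k$ and $0\le\gamma_{s+1}-\gamma_s\le\rho^{-4}$, ending at $\gamma_S=1$, and take
\[
\eta\le\Big(\frac{\delta}{Sd\rho}\Big)^{C},\qquad T=\lceil\eta^{-15/8}\rceil,\qquad T'\ge\frac C\eta\log\frac1{\varepsilon\delta}.
\]
Then, for every initialization, with probability at least $1-\delta$ the output of Algorithm 1 satisfies
\[
\sum_{i}\nm{w_i-v^*_{\pi(i)}}^2\le\varepsilon\quad\text{for some permutation }\pi .
\]
\end{theorem}

For example, $\rho=k^C$, $S=\lceil\rho^4\rceil$ and $\gamma_s=s/S$, with the largest allowed $\eta$ and the smallest allowed $T'$, give the polynomial bound stated in the introduction. The hypotheses of Theorem \ref{thm:main} are in force from now on. The constant $C$ is chosen last. Hence, for each fixed $c>0$, a quantity $\Os(\nu^c)$ is smaller than any power of $1/k$ that occurs below, and $\Od(\eta^c)$ is smaller than any power of $1/(d\rho)$ that occurs below.

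Let $V$ be the polar factor of $V^*$. Its rows $v_j$ are orthonormal, and $\nm{V-V^*}\le\nu^4$. Let $\Pi$ be the projection onto the orthogonal complement of these rows. Define
\[
r=\sum_iw_i-\frac1\gamma\sum_jv_j,\quad
f_1=\sum_i\nm{\Pi w_i}^2,\quad
f_2=\sum_{i\ne j}(w_i^\top w_j)^2,\quad
f_3=\sum_{i,j}(w_i^\top v_j)^4 .
\]

\begin{lemma}[Effect of the noise]\label{lem:exp}
Let $\gamma\in[1/\sqrt k,1]$.
\begin{enumerate}
\item[(i)] There are coefficients with $\nu^j\lesssim\alpha_j\lesssim\nu^j$ such that, on $\cM$,
\begin{equation}\label{eq:exp}
8F_\gamma=\mathrm{const}+\gamma^2\nm r^2+\alpha_1f_1+\alpha_2f_2-\alpha_3f_3+\mathcal E ,
\end{equation}
where $\mathcal E$ and its first two derivatives are $\Os(\nu^4)$.
\item[(ii)] Up to an additive function of $\gamma$, $F_\gamma(W)$ is $\Os(1)$-Lipschitz in $(\gamma,W)$. Its derivatives in $W$ of orders one to three are $\Od(1)$ on the convex hull of $\cM$.
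\item[(iii)] $\E\nm G^4=\Od(1)$, and $\Var\ip Gu\ge\nm u^2/d$ for every tangent vector $u$ at $W$.
\end{enumerate}
\end{lemma}

\begin{definition}
A point $W\in\cM$ is \emph{stationary} for $F_\gamma$ if $\nm{\grad F_\gamma(W)}\le\nu^4$ and the manifold Hessian at $W$ has no eigenvalue below $-\nu^4$.
\end{definition}

The relevant points are regular simplices around the mean teacher direction. Let $\cG=\{U\in O(k):U\one=\one\}$. Call a matrix $A$ \emph{admissible} if $A^\top=-A$ and $A\one=0$, so that $e^{sA}\in\cG$. For $\gamma\in(1/\sqrt k,1]$, define an angle $\vartheta\in(0,\pi/2)$ and numbers $a\in(0,1]$, $\beta\ge0$ by
\[
\cos\vartheta=\frac1{\gamma\sqrt k},\qquad a=\sqrt{\frac k{k-1}}\,\sin\vartheta,\qquad \beta=\frac{\cos\vartheta}{\sqrt k}-\frac ak .
\]
For $U\in\cG$ put
\[
W_\gamma(U)=(aU+\beta J)V\in\cM,\qquad W_\gamma=W_\gamma(I).
\]
As $\gamma\downarrow1/\sqrt k$ the simplex shrinks to a point, and $W_1=V$. We fix $\vartheta_0=k^{-C_0}$, with an absolute constant $C_0$ chosen in Appendix \ref{app:I}. \textbf{Phase I} is any one epoch with $\vartheta\in[\vartheta_0/2,\vartheta_0]$. \textbf{Phase II} consists of all later epochs.

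\subsection{Phase I: Escaping from All Spurious Optima}

\begin{theorem}\label{thm:I}
If $\vartheta\in[\vartheta_0/2,\vartheta_0]$, then every stationary point of $F_\gamma$ satisfies $\nm{W-W_\gamma}\lesssim\nu^{1/10}$ after a relabeling of its neurons.
\end{theorem}

\begin{proof}[Proof Sketch]
The first three variable terms of \eqref{eq:exp} are treated in turn. For each one we use deformations that leave the larger terms unchanged, or nearly so. This gives the following lemma.

\begin{lemma}\label{lem:simplex}
If $\vartheta\ge\vartheta_0/2$ and $W$ is stationary, then $\nm{W-W_\gamma(U)}\lesssim\nu^{1/10}$ for some $U\in\cG$.
\end{lemma}

It remains to identify $U$. Let $\Phi_n(U)=\sum_{i,j}U_{ij}^n$. Since $\Phi_1=\Phi_2=k$ on $\cG$,
\begin{equation}\label{eq:Psi}
\Psi(U):=f_3(W_\gamma(U))=\mathrm{const}+4\beta a^3\Phi_3(U)+a^4\Phi_4(U).
\end{equation}
For small $\vartheta$ we have $a\ll\beta$, so the cubic term dominates. The key step is that this term has no spurious local maximum.

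\begin{theorem}[Sum of cubes]\label{thm:cubic}
Let $0\le\tau<k^{-4}$ and $U\in\cG$. Suppose that, for every admissible $A$ with $\nm A\le1$,
\[
\Big|\frac d{ds}\Phi_3(Ue^{sA})\Big|\le\tau\quad\text{and}\quad\frac{d^2}{ds^2}\Phi_3(Ue^{sA})\le\tau\quad\text{at }s=0 .
\]
Then $\nm{U-Q}^2\le k^3\tau$ for some permutation matrix $Q$.
\end{theorem}

Theorem \ref{thm:cubic} is proved in Appendix \ref{app:cubic}. Appendix \ref{app:I} gives the full proofs of Lemma \ref{lem:simplex} and Theorem \ref{thm:I}.
\end{proof}

By Lemma \ref{lem:exp}(iii), the weight noise also excites every tangent direction. It therefore suffices for leaving saddle points. The next lemma is proved in Appendix \ref{app:epoch}.

\begin{lemma}[One epoch]\label{lem:epoch}
Run one epoch with $\gamma\ge1/\sqrt k$ from any point. With probability $1-\Od(\eta^{1/16})$, all of the following hold.
\begin{enumerate}
\item[(i)] Some iterate is stationary.
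\item[(ii)] The value of $F_\gamma$ at any iterate exceeds its value at any earlier iterate by at most $\eta^{1/32}$.
\item[(iii)] Every step has length at most $\eta^{1/32}$.
\end{enumerate}
\end{lemma}

\subsection{Phase II: Following the Minimizer to the Teacher}

Spurious minima can return as $\gamma$ grows. The iterate avoids them because it lies in a well around $W_\gamma$ that persists up to $\gamma=1$. Put $D_\gamma(W)=F_\gamma(W)-F_\gamma(W_\gamma)$.

\begin{theorem}\label{thm:II}
For each radius $r_0=k^{-C'}$, with $C'$ a sufficiently large absolute constant, there is $h=k^{-O(1)}$ such that the following holds whenever $\vartheta\ge\vartheta_0/2$.
\begin{enumerate}
\item[(i)] If $W$ is stationary and $\nm{W-W_\gamma}\le2r_0$, then $D_\gamma(W)\le h\nu^3$.
\item[(ii)] If $r_0\le\nm{W-W_\gamma}\le2r_0$, then $D_\gamma(W)\ge4h\nu^3$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Final epoch]\label{lem:final}
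There is $r_2=k^{-O(1)}$ such that, if the final epoch starts within $r_2/2$ of $V^*$, then its output satisfies $\nm{W-V^*}^2\le\varepsilon$ with probability at least $1-\Od(\eta)-e^{-\eta T'/16}/\varepsilon$.
\end{lemma}

Both results are proved in Appendix \ref{app:II}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $r_0\le r_2/4$. The values of $\gamma$ with $\vartheta\in[\vartheta_0/2,\vartheta_0]$ form an interval of length at least $\vartheta_0^2/(4\sqrt k)>\nu^4$. So some epoch $s_0$ has $\gamma_{s_0}$ in this interval. With probability $1-\Od(S\eta^{1/16})$, the conclusions of Lemma \ref{lem:epoch} hold in all epochs $s_0,\dots,S$. We work on this event.

By Theorem \ref{thm:I}, some iterate of epoch $s_0$ is stationary and, after relabeling, lies within $r_0$ of $W_{\gamma_{s_0}}$. Fix this labeling. We claim that each epoch $s\ge s_0$ ends with
\begin{equation}\label{eq:inv}
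\nm{W-W_{\gamma_s}}<r_0,\qquad D_{\gamma_s}(W)\le2h\nu^3 .
\end{equation}
Suppose that an iterate of epoch $s$ lies within $2r_0$ of $W_{\gamma_s}$ and has $D_{\gamma_s}\le3h\nu^3$. By Lemma \ref{lem:epoch}(ii), $D_{\gamma_s}<4h\nu^3$ for the rest of the epoch. These iterates therefore avoid the shell in Theorem \ref{thm:II}(ii). Their steps are shorter than $r_0$, so they all lie within $r_0$ of $W_{\gamma_s}$. If one of them is stationary, then Theorem \ref{thm:II}(i) and Lemma \ref{lem:epoch}(ii) give \eqref{eq:inv}.

For $s=s_0$, apply this argument from the stationary iterate found above. For $s>s_0$, note that $W_\gamma$ and $D_\gamma$ are $\Os(1)$-Lipschitz in $\gamma$ when $\vartheta\ge\vartheta_0/2$. Thus the change from $\gamma_{s-1}$ to $\gamma_s$ alters both quantities in \eqref{eq:inv} by $\Os(\nu^4)$, and the argument applies from the first iterate. This proves the claim.

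Since $W_1=V$, epoch $S$ ends within $r_0+\nu^4\le r_2/2$ of $V^*$. Lemma \ref{lem:final} finishes the proof, and the total failure probability is at most $\delta$.
\end{proof}

\section{Extension to Random Teachers}\label{sec:ext}

The noise level in Theorem \ref{thm:main} does not depend on $d$. The theorem therefore covers typical teachers in high dimension.

\begin{corollary}
Let $\rho=k^C$, let $d\ge k^2\rho^8/\delta$, and draw $v_1^*,\dots,v_k^*$ independently and uniformly from the unit sphere. With probability at least $1-\delta$ over the teacher, the conclusion of Theorem \ref{thm:main} holds for every initialization.
\end{corollary}

\begin{proof}
We have $\E\nm{V^*V^{*\top}-I}^2=k(k-1)/d$. Apply Markov's inequality.
\end{proof}

\section{Discussions}\label{sec:disc}

\noindent\textbf{Why Two Kinds of Noise.} Large weight noise alone does not make the landscape benign. For $\gamma=1$ and $\rho\ge k^C$, every set $\Omega_s$ of Proposition \ref{prop:bad} still traps the gradient flow of $F_1$; see Appendix \ref{app:bad}. We do not know whether dropout alone suffices.

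\medskip\noindent\textbf{Limitations.} The teacher must be nearly orthonormal, the neurons have unit norm, and the output weights are fixed at one. The single-filter model of \cite{zhou} trains its output weights, so it is not a special case of ours. As in \cite{zhou}, the helpful noise is injected and is not the sampling noise of SGD. The exponents are large, and we have not tried to optimize them. Proposition \ref{prop:bad} rules out a noiseless guarantee from arbitrary initializations. The frequent failure of noiseless descent from \emph{random} initializations is an empirical finding \cite{safran,huang}, which we do not prove.

\medskip\noindent\textbf{Sum of Cubes vs.\ Sum of Fourth Powers.} Maximizing $\Phi_4$ on $O(k)$ is a method for dictionary learning \cite{zhai}. Jin \cite{jin} proved that its local maximizers are the signed permutations, using a rank-two direction attached to a maximal entry. We use the same kind of direction. For cubes, the second variation contains terms of uncertain sign, which need a different argument. Shalit and Chechik \cite{shalit} consider the cubic objective on all of $O(k)$. Theorem \ref{thm:cubic} is false on that group, because $\mathrm{diag}(1,\dots,1,-1)$ satisfies both conditions with $\tau=0$. The constraint $U\one=\one$, which comes from the linear part of the ReLU, supplies the missing curvature.

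\medskip\noindent\textbf{Connections to Annealing.} Smoothing by weight perturbation, followed by annealing, is the approach of \cite{zhou}. Annealed dropout was proposed in \cite{rennie}. Following a minimizer through a symmetry-breaking transition is the idea of deterministic annealing \cite{rose}. High-noise expansions that match moments in order appear in the study of Gaussian mixtures and orbit recovery \cite{fan,katsevich}. Lemma \ref{lem:epoch} is a version of known results on escaping saddle points \cite{ge15,daneshmand}; we include a proof that fits our noise.

\medskip\noindent\textbf{Other Related Works.} Polynomial-time recovery of such teachers by other means is well known, so our contribution concerns what noise does to the squared loss. Zhong et al.\ \cite{zhong} initialize with a tensor method. Ge, Lee and Ma \cite{glm} design a new objective. Li and Yuan \cite{liyuan} assume that the teacher is near a known identity map. The analyses in \cite{lmz,ren} use wider students and other activations. Zimmermann et al.\ \cite{zimmermann} remove spurious minima with a skip connection when the teacher's features lie in a plane.

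\appendix

\section{Preliminaries}

We have $\sigma(z)=(z+|z|)/2$, and odd and even functions of $x$ are orthogonal. Hence
\begin{equation}\label{eq:split}
8\cL(W)=\Big\lVert\sum_iw_i-\sum_jv_j^*\Big\rVert^2+\E\Big(\sum_i|w_i^\top x|-\sum_j|v_j^{*\top}x|\Big)^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:exp}}

Write $x=\lambda\theta$ with $\lambda=\nm x/\sqrt d$, and let $\mu_n=\E\lambda^n$. The variables $\lambda$ and $\theta$ are independent, $\mu_2=1$, and $1\le\mu_n=O(1)$ for each fixed $n\ge2$. The mean of a function of $\theta$ that is positively homogeneous of degree $n$ is its Gaussian mean divided by $\mu_n$. In particular, the moments of the one-dimensional projections of $\theta$ are bounded independently of $d$.

Let $c=\sqrt{2/\pi}$, and let $\psi$ be the even function with $\psi(0)=0$ and $\psi''(z)=e^{-z^2/2}$. For standard normal $g$ we have $\E|z+g|=c(1+\psi(z))$. Therefore
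\[
\E_\xi|(w+\rho\xi)^\top x|=\lambda(c\rho+N_w),\qquad N_w=c\rho\,\psi(\nu w^\top\theta).
\]
Averaging \eqref{eq:split} over the noise gives, for all $W\in\R^{k\times d}$,
\begin{align}
8F_\gamma={}&\mathrm{const}+\Big\lVert\gamma\sum_iw_i-\sum_jv_j^*\Big\rVert^2+(2\gamma-\gamma^2)\sum_i\nm{w_i}^2+2(k-1)\gamma^2c\rho\sum_i\E N_{w_i}\notag\\
&+\gamma^2\sum_{i\ne j}\E N_{w_i}N_{w_j}-2\gamma\sum_{i,j}\E\big[N_{w_i}|v_j^{*\top}\theta|\big].\label{eq:exact}
\end{align}
The function $\E N_w$ is convex and depends only on $\nm w$. So the last two terms of the first line are constant on $\cM$. Also $\psi(z)=z^2/2-z^4/24$ plus a remainder whose $j$-th derivative is $O(|z|^{6-j})$ for $j\le3$. Part (ii) follows from these facts.

For standard normals $g,g'$ with correlation $s$,
\[
\E g^2g'^2=1+2s^2,\qquad\E g^2|g'|=c(1+s^2),\qquad\E g^4|g'|=c(3+6s^2-s^4).
\]
Thus, for unit vectors with inner product $s$,
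\[
\E N_wN_{w'}=\frac{\nu^2(1+2s^2)}{2\pi\mu_4}+O(\nu^4),\qquad
\E[N_w|v^\top\theta|]=\frac{\nu(1+s^2)}{\pi\mu_3}-\frac{\nu^3(3+6s^2-s^4)}{12\pi\mu_5}+O(\nu^5).
\]
The error bounds hold for the first two derivatives as well. Replacing $V^*$ by $V$ in \eqref{eq:exact} changes the non-constant part and its derivatives by $\Os(\nu^4)$. Since $\sum_j(w_i^\top v_j)^2=1-\nm{\Pi w_i}^2$, we obtain (i) with
\[
\alpha_1=\frac{2\gamma}\pi\Big(\frac\nu{\mu_3}-\frac{\nu^3}{2\mu_5}\Big),\qquad
\alpha_2=\frac{\gamma^2\nu^2}{\pi\mu_4},\qquad
\alpha_3=\frac{\gamma\nu^3}{6\pi\mu_5}.
\]

The fourth-moment bound in (iii) is immediate from \eqref{eq:step}. For the variance, note that every term in the first line of \eqref{eq:exact} is convex, and that the second line has Hessian $\Os(\nu)$. So the \emph{Euclidean} Hessian satisfies $8\nabla^2F_\gamma\succeq(2\gamma-\Os(\nu))I\succeq\gamma I$ at points of $\cM$. Let $u$ be a unit tangent vector. Then $\ip Gu$ is unchanged if the projections $P_i$ are dropped from \eqref{eq:step}, and the unprojected gradient depends on $W$ only through $W+\rho\xi$. Differentiating the Gaussian density gives
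\[
\E\big[\ip Gu\ip\xi u\big]=\frac\rho d\,\nabla^2F_\gamma[u,u]\ge\frac{\rho\gamma}{8d}.
\]
Since $\ip\xi u$ has mean zero and variance $1/d$, Cauchy--Schwarz gives $\Var\ip Gu\ge\rho^2\gamma^2/(64d)\ge1/d$. \qed

\subsection{Proof of Proposition \ref{prop:bad}}\label{app:bad}

Here $V=V^*$. For unit vectors, $\E|w^\top x||v^\top x|=\frac2\pi K(w^\top v)$, where \cite{cho}
\[
K(z)=\sqrt{1-z^2}+z\arcsin z=1+\frac{z^2}2+\frac{z^4}{24}+\cdots .
\]
All coefficients are nonnegative, and $|K'|\le\pi/2$. Keeping only the quartic term in \eqref{eq:split} gives
\[
\cL(W)\ge\frac1{96\pi}\Big\lVert\sum_iw_i^{\otimes4}-\sum_jv_j^{\otimes4}\Big\rVert^2\ge\frac{k-f_3}{48\pi}.
\]
If $\cL=0$ at a point of $\overline{\Omega}_s$, then $f_3=k$, which forces $w_i=s_iv_i$. But then the first term of \eqref{eq:split} is positive. Hence $\cL>0$ on $\overline\Omega_s$. On $\partial\Omega_s$, some neuron has $\sum_j(w_i^\top v_j)^4\le\frac12$. There $k-f_3\ge\frac12$ and $\cL\ge1/(96\pi)$.

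Let $s$ have $n$ negative entries. Let $R$ be the planar rotation that takes $\sum s_iv_i$ to $\sum v_i$, and put $w_i=s_iRv_i$. The cosine of the rotation angle is $1-2n/k$, so $\sum_i(1-v_i^\top Rv_i)=4n/k\le1/100$. Thus $W\in\Omega_s$. Its rows are orthonormal and have the same sum as the teacher's. Using $K\ge K(0)$,
\[
\cL(W)=\frac1{2\pi}\sum_{i,j}\big(K(v_i^\top v_j)-K(w_i^\top v_j)\big)\le\frac1{2\pi}\sum_i\big(K(1)-K(v_i^\top Rv_i)\big)\le\frac nk<\frac1{96\pi}.
\]
So the minimum over $\overline\Omega_s$ is attained inside, and a flow started near $W$ cannot reach the boundary. A relabeling cannot map a point of $\Omega_s$ into a different $\Omega_{s'}$. \qed

\medskip
At the same point $W$, with $\gamma=1$, we have $r=0$, $f_1=f_2=0$ and $k-f_3\le16n/k\le1/25$. By \eqref{eq:exp}, $F_1(W)$ is smaller than every value of $F_1$ on $\partial\Omega_s$. This proves the claim made in Section \ref{sec:disc}.

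\section{The Sum of Cubes on $\cG$}\label{app:cubic}

\begin{lemma}\label{lem:var}
Let $u$ be a unit vector whose largest coordinate is $u_j=m\in[0,1)$. Let $Z$ take the value $u_l$ with probability $u_l^2/(1-m^2)$, for $l\ne j$, and put $\delta=m-\E Z\ge0$. If $\delta\le1$, then $\Var Z\le\delta(1-m\delta)$.
\end{lemma}

\begin{proof}
Let $z_-\le z_+\le m$ be the extreme values of $Z$. Put $\ell=z_+-z_-$ and $e=z_+-\E Z\in[0,\delta]$. Then $\ell^2\le2(1-m^2)$. From $\E(z_+-Z)(Z-z_-)\ge0$ we get
\[
\Var Z\le e(\ell-e)\le\ell^2/4\le(1-m^2)/2 .
\]
The concave function $\delta(1-m\delta)$ equals $(1+m)^{-2}$ at $\delta=1/(1+m)$ and $1-m$ at $\delta=1$. Both values are at least $(1-m^2)/2$, because $(1-m)(1+m)^3\le27/16$. This settles the case $\delta\ge1/(1+m)$.

Now let $\delta\le1/(1+m)$, and put $\bar\ell=1+(1-m)\delta\ge2\delta$. If $\ell\le\bar\ell$, then
\[
\Var Z\le e(\bar\ell-e)\le\delta(\bar\ell-\delta)=\delta(1-m\delta).
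\]
Suppose that $\ell>\bar\ell$. Then $m-z_->1$ and $-z_->(1-m)(1+\delta)$, so
\[
(1-m^2)\delta\ge z_-^2(m-z_-)\ge(1-m)^2(1+2\delta).
\]
This rearranges to $(3m-1)\delta\ge1-m$. In particular $m>1/3$, and
\[
\ell-1\le\sqrt{2(1-m^2)}-1\le\frac12-m^2\le\frac{(1-m)^2}{3m-1}\le(1-m)\delta .
\]
The third inequality is equivalent to $3m^3+\frac32\ge\frac72m$, which follows from AM--GM applied to $3m^3,\frac34,\frac34$. This contradicts $\ell>\bar\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Let $S=U^\top(U\circ U)$. The matrix $U\circ U$ is doubly stochastic. Hence $S$ has operator norm at most $1$, and $S\one=S^\top\one=\one$. For skew $A$, the first two derivatives of $\Phi_3(Ue^{sA})$ at $0$ are $3\ip SA$ and $3H(A)$, where
\[
H(A)=2\sum_{n,l}U_{nl}(UA)_{nl}^2+\ip S{A^2}.
\]
The matrix $K=S-S^\top$ is admissible and $\ip SK=\nm K^2/2$. So the first-order condition gives $\nm K\le\tau$.

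Call an entry \emph{dominant} if it is largest in both its row and its column. Let $m=U_{ij}$ be dominant. Rows sum to one, so $m\ge1/k$. Steps 1 and 2 show that
\begin{equation}\label{eq:dom}
1-m\le k^2\tau/2 .
\end{equation}
We may assume $m<1$. Let $u=U^\top e_i$ be the row of this entry, let $c=Ue_j$ be its column, and write $e=e_j$. Then $u^\top e=m$. Put $A_0=ue^\top-eu^\top$.

\medskip\noindent\textbf{Step 1: $H(A_0)\ge-3\tau$.}
Let $p=S^\top u=u\circ u$ and $q=Se=U^\top(c\circ c)$. Then $p^\top e=q^\top u=m^2$. We have
\[
UA_0=e_ie^\top-cu^\top,\qquad A_0^2=m(ue^\top+eu^\top)-uu^\top-ee^\top .
\]
It follows that $\sum U_{nl}(UA_0)_{nl}^2=m-2m^3+p^\top q$. Also $u^\top Se=m^2$ and $e^\top Su\ge m^2-\tau$. Hence $H(A_0)\ge H_0-\tau$, where
\[
H_0=2m-2m^3+2p^\top q-p^\top u-q^\top e .
\]
Define $Z_1,\delta_1$ from the row $u$, and $Z_2,\delta_2$ from the column $c$, as in Lemma \ref{lem:var}. With $\omega=1-m^2$, we have $p^\top u=m-\omega\delta_1$ and $q^\top e=m-\omega\delta_2$.

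\emph{Case (1): $\delta_1,\delta_2\le1$.} Put $\bar p=mu-p$ and $\bar q=me-q=U^\top(mc-c\circ c)$. Then $\bar p\perp e$ and $\bar q\perp u$, so $p^\top q=m^3+\bar p^\top\bar q$ and
\[
H_0=\omega(\delta_1+\delta_2)+2\bar p^\top\bar q .
\]
Since $\bar p^\top u=\omega\delta_1$ and $\bar q^\top e=\omega\delta_2$, we can write
\[
\bar p=\delta_1(u-me)+z_1,\qquad\bar q=\delta_2(e-mu)+z_2,\qquad z_1,z_2\perp u,e .
\]
We have $\nm{\bar p}^2=\omega\E(m-Z_1)^2$, so $\nm{z_1}^2=\omega\Var Z_1$. Likewise $\nm{z_2}^2=\omega\Var Z_2$. Moreover $\bar p^\top\bar q=-m\omega\delta_1\delta_2+z_1^\top z_2$. By Lemma \ref{lem:var},
\[
H_0\ge\omega\sum_{n=1,2}\big(\delta_n-m\delta_n^2-\Var Z_n\big)\ge0 .
\]

\emph{Case (2): $\max(\delta_1,\delta_2)>1$.} Then $\bar\delta=(\delta_1+\delta_2)/2\ge\frac12$. We have $(p+q)^\top(u+e)=2(1+m)(m-(1-m)\bar\delta)$ and $\nm{u+e}^2=2(1+m)$. Cauchy--Schwarz gives
\[
\nm{p+q}^2\ge2(1+m)\big(m-(1-m)\bar\delta\big)^2 .
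\]
Since $p-q=S(u-e)-Ku$, we also have $\nm{p-q}^2\le2(1-m)+4\tau$. Substituting into $4p^\top q=\nm{p+q}^2-\nm{p-q}^2$ yields
\begin{align*}
H_0&\ge2\omega\bar\delta-2m^3+(1+m)\big(m-(1-m)\bar\delta\big)^2-(1-m)-2\tau\\
&=(1+m)(1-m)^2(\bar\delta^2+2\bar\delta-1)-2\tau\ \ge\ -2\tau .
\end{align*}

\medskip\noindent\textbf{Step 2: The constraint adds curvature.}
Let $z=u-e$, so $z\perp\one$, and let $N=\one z^\top-z\one^\top$. The matrix
\[
A=(I-J/k)A_0(I-J/k)=A_0+N/k
\]
is admissible, and $\nm A^2\le2$. Note that $(UN)_{nl}=z_l-(Uz)_n$.

The mixed term of the quadratic form $H$ at $A$ and $N$ vanishes. Indeed, $A$ and $UAU^\top$ have zero diagonal, so $\sum U_{nl}(UA)_{nl}(UN)_{nl}=0$. Also $AN=-Az\one^\top$ and $NA=\one z^\top A$ are orthogonal to $S$, because $S$ and $S^\top$ fix $\one$ and $A\one=0$.

Next, the rows and columns of $U$ sum to one, so
\[
\sum_{n,l}U_{nl}\big(z_l-(Uz)_n\big)^2=\nm z^2+\nm{Uz}^2-2\nm{Uz}^2=0 .
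\]
With $N^2=-\nm z^2J-kzz^\top$, this gives $H(N)=-k\,z^\top(I+S)z$. Therefore
\[
H(A)=H(A_0)+\frac1k\,z^\top(I+S)z .
\]
The matrix $U'=2J/k-U$ is orthogonal, so $U'\circ U'=U\circ U-4U/k+4J/k^2$ is doubly stochastic. Applying it to $z$ and multiplying by $U^\top$ gives $\nm{Sz-4z/k}\le\nm z$. Hence $z^\top(I+S)z\ge4\nm z^2/k=8(1-m)/k$. By the second-order condition and Step 1,
\[
\frac{2\tau}3\ge H(A)\ge\frac{8(1-m)}{k^2}-3\tau ,
\]
which proves \eqref{eq:dom}.

\medskip\noindent\textbf{Step 3: Every row has a dominant entry.}
By \eqref{eq:dom}, all other entries in the row or column of a dominant entry have absolute value at most $k\sqrt\tau<1/k$. Suppose that some rows have no dominant entry, and let $U_{ij}\ge1/k$ be the largest entry in those rows. It is not dominant, so $U_{nj}>U_{ij}$ for some $n$. By maximality, row $n$ has a dominant entry. Since $U_{nj}>1/k$, that entry is $U_{nj}$. But then $|U_{ij}|<1/k$, a contradiction.

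So each row has a dominant entry, and these entries lie in distinct columns. For the corresponding permutation matrix $Q$, \eqref{eq:dom} gives $\nm{U-Q}^2\le k^3\tau$.
\end{proof}

\section{Proof for Phase I}\label{app:I}

\subsection{Two Auxiliary Lemmas}

Let $\Gamma=WW^\top-W_\gamma W_\gamma^\top$. The matrix $Y_\gamma=aI+\beta J$ satisfies
\[
Y_\gamma\one=\one/\gamma,\qquad W_\gamma W_\gamma^\top=Y_\gamma^2=a^2I+(1-a^2)J ,
\]
and its smallest eigenvalue is $a$. For $\vartheta\ge\vartheta_0/2$ we have $a\ge\vartheta_0/4$.

\begin{lemma}\label{lem:round}
Let $\vartheta\ge\vartheta_0/2$ and fix $c>0$. If $\nm r+\sqrt{f_1}+\nm\Gamma\lesssim\nu^c$, then $\nm{W-W_\gamma(U)}\lesssim\nu^c$ for some $U\in\cG$.
\end{lemma}

\begin{proof}
The matrix $U_0=Y_\gamma^{-1}WV^\top$ satisfies $U_0U_0^\top=I+\Os(\nu^c)$ and $U_0^\top\one=\one+\gamma Vr$. Take its polar factor and compose it with a planar rotation through an angle $\Os(\nu^c)$. This gives $U\in\cG$ with $\nm{U-U_0}\lesssim\nu^c$. Finally, $Y_\gamma U=aU+\beta J$ and $W=Y_\gamma U_0V+W\Pi$.
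\end{proof}

\begin{lemma}\label{lem:local}
There is $r_1=k^{-O(1)}$, independent of $\gamma$ and $C_0$, such that every $U\in\cG$ with $\nm{U-I}\le r_1$ satisfies
\[
\Psi(I)-\Psi(U)\ge a^4\nm{U-I}^2,\qquad\Big|\frac d{ds}\Psi(Ue^{sA})\Big|_{s=0}\ge a^4\nm{U-I}
\]
for some admissible $A$ with $\nm A=1$.
\end{lemma}

\begin{proof}
Write $U=e^B$ with $B$ admissible and $\nm{U-I}\le\nm B\le2\nm{U-I}$. Let $\varphi(s)=\Psi(e^{sB})$ and $\kappa=12\beta a^3+4a^4$. By \eqref{eq:Psi}, we have $\varphi'(0)=0$, $\varphi''(0)=-\kappa\nm B^2$ and $|\varphi'''|\le k^{O(1)}\kappa\nm B^3$. For small $r_1$, it follows that $\varphi''\le-\kappa\nm B^2/2\le-2a^4\nm B^2$ on $[0,1]$. Integrate, and take $A=B/\nm B$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:simplex}}

Consider a curve in $\cM$ through a stationary point, with velocity and acceleration $\Os(1)$. At that point, $F_\gamma$ has first derivative $\Os(\nu^4)$ and second derivative at least $-\Os(\nu^4)$ along the curve. We combine this with \eqref{eq:exp}.

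\medskip\noindent\textbf{Step 1: $\nm r\le\nu^{3/5}$.}
The manifold gradient of $\nm r^2$ has rows $2P_ir$. Its Hessian in a tangent direction $\Delta$ is
\[
2\Big\lVert\sum_i\Delta_i\Big\rVert^2-2\sum_i(r^\top w_i)\nm{\Delta_i}^2 .
\]
By \eqref{eq:exp}, the gradient is $\Os(\nu)$ and the Hessian is at least $-\Os(\nu)$. Suppose $\nm r>\nu^{3/5}$, and let $\hat r=r/\nm r$. Then each $w_i$ is within $\Os(\nu^{2/5})$ of $\pm\hat r$.

If all neurons were near $-\hat r$, then $\hat r^\top(\sum_iw_i-r)\le-k+\Os(\nu^{2/5})$. This is impossible, since $\nm{\sum_iw_i-r}=k\cos\vartheta$. So we may assume that $w_1$ is near $\hat r$. Take a unit vector $y\perp\hat r$, and set $\Delta_1=(k-1)P_1y$ and $\Delta_i=-P_iy$ for $i>1$. Then $\nm{\sum_i\Delta_i}\lesssim\nu^{2/5}$. Since $(k-1)^2-(k-1)\ge2$, the Hessian in this direction is at most $\Os(\nu^{4/5})-2\nm r$. This contradicts its lower bound.

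\medskip\noindent\textbf{Step 2: $f_1\lesssim\nu^{6/5}$.}
If $d=k$, then $f_1=0$. Otherwise, let $E$ be the $(k-1)$-dimensional space of vectors in the teacher's span that are orthogonal to $\sum_jv_j$. Take unit vectors $y\in E$ and $z=\Pi z$. Rotate all neurons in the plane of $y$ and $z$. This preserves $\nm r$ and $f_2$, while $f_1$ becomes $\mathrm{const}+\nm{W(z\cos s+y\sin s)}^2$. The remaining terms of \eqref{eq:exp} have derivatives $\Os(\nu^3)$. Hence
\begin{equation}\label{eq:yz}
|\ip{Wy}{Wz}|\lesssim\nu^2,\qquad\nm{Wy}^2\ge\nm{Wz}^2-\Os(\nu^2).
\end{equation}
It follows that $\nm{Wp}^2\ge\nm{Wz}^2-\Os(\nu^2)$ for every unit $p\in E\oplus\R z$. This space has dimension $k$, so it contains a unit $p$ for which $Wp$ is a multiple of $\one$. For this $p$ we have $\one^\top Wp=r^\top p$, and so $\nm{Wp}\le\nm r$. Therefore $\nm{Wz}^2\lesssim\nu^{6/5}$ for every such $z$, which proves the claim.

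\medskip\noindent\textbf{Step 3: $\nm\Gamma\lesssim\nu^{1/10}$.}
Fix $i\ne j$, and put
\[
m=\frac{w_i+w_j}2,\qquad p=\frac{w_i-w_j}2,\qquad q_{ij}=\sum_{l\ne i,j}(w_l^\top p)^2 .
\]
Then $m\perp p$. If $p=0$, then $q_{ij}=0$. Otherwise let $\hat p=p/\nm p$. Choose a unit vector $y$ in the teacher's span that is orthogonal to $m$ and to all $w_l$ with $l\ne i,j$. This is possible because there are only $k-1$ conditions. Put $c=y^\top\hat p$.

Move the pair along the curve $m\pm p(s)$, where $p(s)=\exp\big(s(y\hat p^\top-\hat py^\top)\big)p$. The curve stays in $\cM$ and preserves $r$ and $w_i^\top w_j$. At $s=0$,
\[
p'=\nm p\,(y-c\hat p),\qquad p''=-(1-c^2)p .
\]
Along the curve, $f_2=\mathrm{const}+4q_{ij}$ and $f_1=\mathrm{const}+2\nm{\Pi p(s)}^2$. Since $\Pi y=0$, the first two derivatives of $f_1$ are $O(f_1)$. Since $w_l^\top y=0$,
\begin{equation}\label{eq:q}
q_{ij}'=-2cq_{ij},\qquad q_{ij}''=(4c^2-2)q_{ij}.
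\end{equation}
Thus $q_{ij}''+2cq_{ij}'=-2q_{ij}$. Stationarity gives $\alpha_2q_{ij}\lesssim\nu f_1+\nu^3$, so $q_{ij}\lesssim\nu^{1/5}$.

Any two off-diagonal entries of $WW^\top$ in a common row differ by at most $2\max\sqrt{q_{ij}}$. By symmetry, any two off-diagonal entries differ by at most twice this amount. Their sum is $\nm{\sum_iw_i}^2-k$, which is within $\Os(\nm r)$ of the corresponding sum for $W_\gamma$. Hence
\begin{equation}\label{eq:Gamma}
\nm\Gamma\lesssim\max_{i\ne j}\sqrt{q_{ij}}+\nm r\lesssim\nu^{1/10}.
\end{equation}
Lemma \ref{lem:round} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:I}}

Let $W$ be stationary, with $\vartheta\ge\vartheta_0/2$, and take $U$ from Lemma \ref{lem:simplex}. For admissible $A$ with $\nm A\le1$, consider the curve $W\exp(sV^\top AV)$. It preserves $\nm r$, $f_1$ and $f_2$. So along it, $f_3$ has first derivative $\Os(\nu)$ and second derivative at most $\Os(\nu)$. Replacing $W$ by $W_\gamma(U)$ gives, at $s=0$,
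\begin{equation}\label{eq:Ust}
\Big|\frac d{ds}\Psi(Ue^{sA})\Big|\lesssim\nu^{1/10},\qquad\frac{d^2}{ds^2}\Psi(Ue^{sA})\le\Os(\nu^{1/10}).
\end{equation}
With Lemma \ref{lem:local}, this shows that
\begin{equation}\label{eq:close}
\nm{U-I}\le r_1\quad\Longrightarrow\quad\nm{W-W_\gamma}\lesssim\nu^{1/10}.
\end{equation}

Now let $\vartheta\le\vartheta_0$. Then $a\le2\vartheta_0$ and $\beta\ge1/(2\sqrt k)$. Divide \eqref{eq:Ust} by $4\beta a^3$ and use \eqref{eq:Psi}. The hypothesis of Theorem \ref{thm:cubic} holds with $\tau=k^{c_1}\vartheta_0+\Os(\nu^{1/10})$, where $c_1$ does not depend on $C_0$. Choose $C_0$ so that $2k^{c_1}\vartheta_0<\min(k^{-4},k^{-3}r_1^2)$. Then $U$ is within $r_1$ of a permutation matrix. Relabeling the neurons permutes the rows of $U$, so we may take this matrix to be $I$. Apply \eqref{eq:close}. \qed

\subsection{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}

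In this proof, $X_t$ is the $t$-th iterate, $G_t$ is its stochastic gradient, and $g_t=\grad F_\gamma(X_t)$. We extend the process beyond time $T$ with the same $\gamma$. The normalization gives
\[
X_{t+1}=X_t-\eta G_t+R_t,\qquad\nm{R_t}\le\eta^2\nm{G_t}^2,\qquad\nm{X_{t+1}-X_t}\le\eta\nm{G_t}.
\]
Part (iii) follows from the fourth-moment bound and a union bound. By Lemma \ref{lem:exp}(ii),
\begin{equation}\label{eq:descent}
F_\gamma(X_{t+1})-F_\gamma(X_t)\le-\eta\nm{g_t}^2-\eta\ip{g_t}{G_t-g_t}+\Od(\eta^2\nm{G_t}^2).
\end{equation}
Over $T$ steps, the middle terms form a martingale of variance $\Od(\eta^2T)=\Od(\eta^{1/8})$. The bounds on the last terms have total mean $\Od(\eta^{1/8})$. The inequalities of Doob and Markov give (ii).

For (i), put $N=\lceil\eta^{-21/20}\rceil$. We claim that if $X_0$ is not stationary, then
\begin{equation}\label{eq:claim}
\frac1N\sum_{t<N}\E\nm{g_t}^2\ge\eta^{3/4}.
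\end{equation}
Suppose that this fails. Bounding the drift, martingale and remainder terms separately gives, for $t\le N$,
\[
\E\nm{X_t-X_0}^2\le3(\eta N)^2\eta^{3/4}+\Od(\eta^2N+\eta^4N^2)=\Od(\eta^{13/20}).
\]
The gradient is $\Od(1)$-Lipschitz, so $\nm{g_0}^2=\Od(\eta^{13/20})<\nu^8$. The Hessian at $X_0$ must therefore have an eigenvalue $-\lambda<-\nu^4$. Let $u$ be a corresponding unit tangent eigenvector, and put
\[
z_t=\ip u{g_0}-\lambda\ip u{X_t-X_0},\qquad\zeta_t=\ip u{G_t-g_t}.
\]
The component of $X_t-X_0$ normal to $\cM$ at $X_0$ has norm at most $\nm{X_t-X_0}^2$. So Taylor's theorem gives $\ip u{g_t}=z_t+\Od(\nm{X_t-X_0}^2)$. Hence
\[
z_{t+1}=(1+\lambda\eta)z_t+\lambda\eta\zeta_t+e_t,\qquad\E|e_t|=\Od(\eta^{33/20}).
\]
Divide by $(1+\lambda\eta)^{t+1}$ and sum over $t<N$. We have $|z_N|=\Od(1)$ and $(1+\lambda\eta)^{-N}\le\eta$. Therefore
\[
\E|z_0+Z|=\Od(\eta^{3/5}),\qquad Z=\lambda\eta\sum_{t<N}(1+\lambda\eta)^{-t-1}\zeta_t .
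\]
Since $z_0$ is deterministic and $\E Z=0$, it follows that $\E|Z|=\Od(\eta^{3/5})$.

On the other hand, the projection of $u$ onto the tangent space at $X_t$ has squared norm at least $1-\nm{X_t-X_0}^2$. Lemma \ref{lem:exp}(iii) then gives $\E\zeta_t^2\ge1/(2d)$. Summing over $t\le1/(\lambda\eta)<N$ yields $\E Z^2\ge\eta/\Od(1)$. The inequalities of Burkholder and Minkowski give $\E Z^4=\Od(\eta^2)$. By H\"older's inequality,
\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\eta^{1/2}}{\Od(1)} .
\]
This contradicts the upper bound and proves \eqref{eq:claim}.

Finally, apply \eqref{eq:claim} at each time $t<T$, using the Markov property, and then sum the expectation of \eqref{eq:descent}:
\[
\eta^{3/4}\sum_{t<T}\PP(X_t\text{ is not stationary})\le\sum_{t<2T}\E\nm{g_t}^2=\Od(\eta^{-1}+\eta T)=\Od(\eta^{-1}).
\]
The probability that no iterate is stationary is thus $\Od(\eta^{-7/4}/T)=\Od(\eta^{1/8})$. \qed

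\section{Proof for Phase II}\label{app:II}

\subsection{Proof of Theorem \ref{thm:II}}

Take $r_0\le\vartheta_0r_1/12$, so that $3r_0\le ar_1$. Note that $\nm{W_\gamma(U)-W_\gamma}=a\nm{U-I}$. We have
\[
f_2(W)-f_2(W_\gamma)=\nm\Gamma^2+2(1-a^2)\sum_{i\ne j}\Gamma_{ij}=\nm\Gamma^2+\Os(\nm r).
\]
Hence \eqref{eq:exp} gives
\begin{equation}\label{eq:D}
8D_\gamma(W)=\gamma^2\nm r^2+\alpha_1f_1+\alpha_2\nm\Gamma^2+\alpha_3\big(f_3(W_\gamma)-f_3(W)\big)+\Os(\nu^2\nm r+\nu^4).
\end{equation}

\medskip\noindent\textbf{Part (ii).}
We will take $h\le1/4$, so we may assume $D_\gamma(W)\le\nu^3$. Then \eqref{eq:D} gives $\nm r\lesssim\nu^{3/2}$, $f_1\lesssim\nu^2$ and $\nm\Gamma^2\lesssim\nu$. By Lemma \ref{lem:round}, $\nm{W-W_\gamma(U)}\lesssim\nu^{1/2}$ for some $U\in\cG$. Thus $r_0/2\le a\nm{U-I}\le3r_0$, and Lemma \ref{lem:local} applies. Since $\gamma^2\nm r^2-\Os(\nu^2\nm r)\ge-\Os(\nu^4)$, we get
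\[
8D_\gamma(W)\ge\alpha_3\big(a^2r_0^2/4-\Os(\nu^{1/2})\big)-\Os(\nu^4)\ge\alpha_3a^2r_0^2/8 .
\]
This is at least $32h\nu^3$ for some $h=k^{-O(1)}$ that does not depend on $\gamma$.

\medskip\noindent\textbf{Part (i).}
The matrix $U$ from Lemma \ref{lem:simplex} satisfies $a\nm{U-I}\le3r_0$. So \eqref{eq:close} gives $\nm{W-W_\gamma}\lesssim\nu^{1/10}$, and $|f_3(W)-f_3(W_\gamma)|\lesssim\nu^{1/10}$. We now sharpen the three steps in the proof of Lemma \ref{lem:simplex}.

First, stationarity and \eqref{eq:exp} give $\nm{P_ir}\lesssim\nu\sqrt{f_1}+\nu^2\lesssim\nu^{8/5}$. Since $|w_1^\top w_2|\le1-a^2/2$, we have $P_1+P_2\succeq(a^2/2)I$. Hence $\nm r\lesssim\nu^{8/5}$.

Second, for unit $y\in E$ we have $Wy=aVy+\Os(\nu^{1/10})$, and $Vy$ ranges over all unit vectors orthogonal to $\one$. For unit $z=\Pi z$, we have $\one^\top Wz=r^\top z$. Together with \eqref{eq:yz}, this gives
\[
\nm{Wz}\lesssim\nu^2+\nu^{1/10}\nm{Wz}+\nm r .
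\]
Hence $f_1\lesssim\nu^{16/5}$.

Third, consider the curve of Step 3, where now $\nm p\ge a/2$. Its velocity is proportional to $y'=y-c\hat p$, and $\nm{y'}^2=1-c^2$. The vector $y'$ is orthogonal to $w_i$ and $w_j$, so $\nm{Wy'}\le\sqrt{q_{ij}}/\nm p\lesssim\nu^{1/10}$. Also $\nm{\Pi y'}\lesssim\sqrt{f_1}$ and $\nm{Wy'}\ge a\nm{Vy'}-\Os(\nu^{1/10})$. It follows that $\nm{y'}\lesssim\nu^{1/10}$, and in particular $|c|\ge\frac12$. The first-order condition along the curve and \eqref{eq:q} now give
\[
\alpha_2q_{ij}\lesssim\nu^3\nm{y'}+\nu f_1\lesssim\nu^{31/10}.
\]
By the first inequality in \eqref{eq:Gamma}, $\nm\Gamma^2\lesssim\nu^{11/10}$.

Substituting these bounds into \eqref{eq:D} yields $D_\gamma(W)\le\Os(\nu^{31/10})\le h\nu^3$. \qed

\subsection{Proof of Lemma \ref{lem:final}}

Let $\Delta=W-V^*$ with $\nm\Delta\le r_2$, where $r_2\ge\nu^4$, and put
\[
\ell(x)=\sum_i1\{v_i^\top x>0\}\,\Delta_i^\top x .
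\]
The even part of $\ell$ is $\frac12\sum_i\mathrm{sign}(v_i^\top x)\Delta_i^\top x$. With $\Delta_{ij}=\Delta_i^\top v_j$, we obtain
\[
4\E\ell^2\ge\nm\Delta^2+\frac2\pi\sum_{i\ne j}(\Delta_{ii}\Delta_{jj}+\Delta_{ij}\Delta_{ji})\ge\Big(1-\frac2\pi\Big)\nm\Delta^2 .
\]
The signs of $w_i^\top x$, $v_i^{*\top}x$ and $v_i^\top x$ agree except with probability $O(r_2)$. Also $\nm{P_i\Delta_i-\Delta_i}=\nm{\Delta_i}^2/2$. By H\"older's inequality, both
\[
f(x,W)-f(x,V^*)\qquad\text{and}\qquad\sum_i1\{w_i^\top x>0\}(P_i\Delta_i)^\top x
\]
are within $O(\sqrt k\,r_2^{1/4}\nm\Delta)$ of $\ell$ in $L^2$. Their product is $\ip G\Delta$. Since $\frac14(1-\frac2\pi)>\frac1{16}$, a sufficiently small $r_2=k^{-O(1)}$ gives
\[
\E\ip G\Delta\ge\nm\Delta^2/16 .
\]
Moreover $\E\nm G^4=\Od(\nm\Delta^4)$.

Let $\chi_t$ be the squared distance from the $t$-th iterate to $V^*$, and let $t_*$ be the first time at which $\chi_t>r_2^2$. Normalization projects each row onto the unit ball, so it does not increase this distance. For $t<t_*$ we therefore have
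\[
\chi_{t+1}\le(1-\eta/16)\chi_t+m_t ,
\]
where $m_t$ is a martingale difference with conditional second moment $\Od(\eta^2\chi_t^2)$. It follows that $\E[\chi_t1\{t<t_*\}]\le(1-\eta/16)^tr_2^2/4$. Hence the stopped martingale $\sum_{t<t_*}m_t$ has total variance $\Od(\eta r_2^4)$. If $t_*$ is finite, this martingale must reach $3r_2^2/4$. By Doob's inequality, that has probability $\Od(\eta)$. Markov's inequality at time $T'$ completes the proof. \qed

\end{document}
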